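\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\noindent Partial differential equations/Optimal control
\bigskip

\centerline{\bf Sur le nombre de contr\^oles n\'ecessaires aux syst\`emes}
\centerline{\bf d'\'equations des ondes en cascade compl\`ete}
\bigskip

{\bf R\'esum\'e} -- On consid\`ere $N$ \'equations des ondes coupl\'ees par une
matrice strictement triangulaire, r\'eelle et r\'eguli\`ere. Les couplages entre
\'equations cons\'ecutives sont positifs ou nuls et v\'erifient, comme les zones
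de contr\^ole, la condition de contr\^ole g\'eom\'etrique. Sur une vari\'et\'e
compacte sans bord, ou sous une hypoth\`ese suppl\'ementaire au bord, des
contr\^oles internes sur les $N-2$ derni\`eres \'equations ram\`enent au repos, en
temps grand, toute donn\'ee assez r\'eguli\`ere. En dimension au moins $2$, si le
domaine a une partie cylindrique, cela peut \^etre faux avec $N-3$ contr\^oles,
m\^eme agissant partout.
\bigskip

\centerline{\bf On the number of controls needed for full cascade systems}
\centerline{\bf of wave equations}
\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\bf Abstract} -- We consider $N$ wave equations coupled by a smooth real strictly
triangular matrix. The couplings between consecutive equations are nonnegative
and, like the control regions, satisfy the Geometric Control Condition. On a
closed manifold, or under an additional hypothesis at the boundary, internal
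controls in the last $N-2$ equations bring all sufficiently regular data to rest
in large time. In dimension at least $2$, on any domain with a cylindrical part,
$N-3$ controls may fail to do so in every time, although all couplings are
positive, the controls act everywhere and the data are smooth. One control
suffices, in large time, for the corresponding Schr\"odinger systems, and for
waves on an interval with smooth compactly supported data.
\bigskip

{\bf Version fran\c caise abr\'eg\'ee.}
Alabau-Boussouira \cite{note,multi} a montr\'e qu'un seul contr\^ole peut piloter
une cha\^ine d'\'equations des ondes dont chacune n'agit que sur sa voisine. Que se
passe-t-il si l'on ajoute les autres couplages du syst\`eme triangulaire
\eqref{sys}? Nous montrons que la r\'eponse d\'epend du nombre $p$ d'\'equations
non contr\^ol\'ees. Pour $p\ge3$, dans un tron\c con de cylindre de dimension au
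moins $2$, des couplages suppl\'ementaires positifs et petits peuvent faire
appara\^itre une onde libre qui emp\^eche tout retour au repos
(Th\'eor\`eme~\ref{neg}). Pour $p=2$, sous les hypoth\`eses g\'eom\'etriques (A1) et
(A2), aucun couplage suppl\'ementaire r\'eel et r\'egulier ne d\'etruit la
contr\^olabilit\'e en temps grand des donn\'ees r\'eguli\`eres
(Th\'eor\`eme~\ref{pos}). Sous les m\^emes hypoth\`eses, le syst\`eme parabolique
associ\'e est contr\^olable \`a z\'ero en tout temps (Th\'eor\`eme~\ref{heat}).

\section{Introduction}

Let $M$ be a compact connected Riemannian manifold of dimension $d$, with interior
$M^\circ$ and smooth, possibly empty, boundary. The closure of a smooth bounded
domain of $\R^d$ is an example. Let $A=-\Delta+\mu$ with Dirichlet conditions,
where $\mu\ge0$ is a constant, positive if $\partial M=\emptyset$. The general
cascade of \cite[Section 3]{note}, with $N-p$ internal controls, reads
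\begin{equation}\label{sys}
\begin{cases}
y_j''+Ay_j+\sum_{i>j}c_{ij}\,y_i=0, & 1\le j\le p,\\
y_j''+Ay_j+\sum_{i>j}c_{ij}\,y_i=\mathbf 1_{\omega_j}v_j, & p<j\le N,\\
(y,y')(0)=(y^0,y^1).
\end{cases}
\end{equation}
Throughout, the $c_{ij}$ are real functions in $C^\infty(M)$, the $\omega_j$ are
relatively open in $M$, and $v_j\in L^2((0,T)\times M)$. We call the $c_{j+1,j}$
the \emph{chain couplings} and the other $c_{ij}$ the \emph{shortcuts}. The
cascade is \emph{bi-diagonal} if the shortcuts vanish, and \emph{full} if they are
unrestricted.

Alabau-Boussouira \cite{note,insens} proved with her two-level energy method
\cite{two} that \eqref{sys} is controllable for $N=2$ when $c_{21}\ge0$ and both
$\{c_{21}>0\}$ and $\omega_2$ satisfy the Geometric Control Condition (GCC) of
\cite{blr}. Dehman, Le Rousseau and L\'eautaud \cite{dll} found the minimal time
on closed manifolds. The results for $N$ equations announced in \cite{note}
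appeared in \cite{multi}. They cover bi-diagonal cascades with one control, and
mixed cascades in which the first $p-1$ equations contain no shortcut. Already for
three equations and one control, they require $c_{31}=0$.

For constant couplings the Kalman condition decides \cite{ll}, and shortcuts do no
harm. For variable couplings on closed manifolds, Cui, Laurent and Wang \cite{clw}
characterize controllability in a prescribed product of Sobolev spaces, through
differential equations along the geodesics and unique continuation for
eigenfunctions. When $N=3$, $p=2$ and $c_{31}\not\equiv0$, that space gives $y_1$
and $y_2$ the same regularity. Their criterion then fails as soon as $c_{31}$ and
$c_{32}$ are proportional along one geodesic, and it does not tell whether
smoother data can be controlled. For parabolic systems, three equations with
variable couplings and one control are studied in \cite{bcgt,mauffrey} when the
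coupling and control regions meet. Duprez and Lissy \cite{dl} give positive and
negative results for two equations with first order couplings. Lhachemi, Prieur
and Tr\'elat \cite{lpt} recently described the null-controllable data of full heat
cascades in dimension one.

We ask whether shortcuts can destroy the controllability that the chain provides.
We allow any time and any loss of derivatives, so that the answer does not depend
on a choice of spaces. They can when $p\ge3$, $d\ge2$ and $M$ has a cylindrical
part, even if they are positive and small. They cannot when $p=2$, at least on
closed manifolds and under hypothesis (A2) below.

Let us fix the setting. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for
the norm and scalar product of $L^2(M)$ or $L^2(M)^N$. For $k\ge0$ we set
$H_k=D(A^{k/2})$, with dual $H_{-k}$. The norm of $\cH_k=H_k\times H_{k-1}$ is
denoted by $|\cdot|_k$, and a capital letter stands for a pair $W=(w,w')$. We put
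$P=\partial_t^2+A$.

Let $g$ be a nonnegative continuous function or the indicator of an open set. We
say that $g$ satisfies (GC) if there are $T_0,\kappa>0$ such that every geodesic
segment of length $T_0$ contained in $M^\circ$ meets $\{g>0\}$, and
\begin{equation}\label{gc}
\int_0^{T_0}\langle gw,w\rangle\,dt\ge\kappa\,|W(0)|_0^2
\qquad\text{whenever } Pw=0 .
\end{equation}
By \cite{blr}, this holds when $\{g>0\}$ satisfies the GCC. It is elementary when
$g>0$ on $M$. Our hypotheses are
\begin{itemize}
\item[(A1)] the functions $c_{j+1,j}$ ($j\le p$) and $\mathbf 1_{\omega_j}$
($j>p$) are nonnegative and satisfy (GC);
\item[(A2)] (used for $p=2$) $\partial M\subset\omega_3\cap\{c_{32}>0\}$.
\end{itemize}
Hypothesis (A2) is void when $M$ is closed. We take the same $T_0,\kappa$ for all
functions in (A1).

Define $\bA$ on $H_2^N$ by $(\bA u)_i=Au_i+\sum_{j<i}c_{ij}u_j$. It is triangular,
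hence invertible, and \eqref{sys} has the form $y''+\bA^*y=Bv$. A \emph{smooth
adjoint solution} is a solution of $u''+\bA u=0$ on $\R\times M$ with data in
$\bigcap_mD(\bA^m)$. Time mollification shows that these solutions are dense among
weak ones. Integrating by parts, $Y(T)=0$ holds if and only if
$\int_0^T\langle Bv,u\rangle\,dt=\langle y^0,u'(0)\rangle-\langle y^1,u(0)\rangle$
for all of them. By the Riesz theorem, $(y^0,y^1)$ can therefore be brought to
rest at time $T$ as soon as
\begin{equation}\label{dual}
|\langle y^0,u'(0)\rangle-\langle y^1,u(0)\rangle|
\le C\sum_{j>p}\|u_j\|_{L^2((0,T)\times\omega_j)}
\end{equation}
for all smooth adjoint solutions.

\section{Main results for full cascade systems}

We say that $M$ has a \emph{cylindrical part} if a relatively open subset of $M$
is isometric to $(-\ell,\ell)\times\Sigma$, where $\Sigma$ is a compact connected
manifold of dimension $d-1\ge1$, with or without boundary. For $d\ge2$, examples
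are $\R^d/\mathbb Z^d$, smooth stadium-shaped domains, and any manifold after a
change of the metric in a small ball.

\begin{theorem}\label{neg}
Let $N>p\ge3$ and $d\ge2$, and assume that $M$ has a cylindrical part. For every
$\eps_0>0$ there are smooth couplings with
\[
c_{j+1,j}\equiv1,\qquad c_{ij}>0\ \text{ on } M
\quad\text{and}\quad\|c_{ij}\|_{C^1}\le\eps_0\quad\text{for } i\ge j+2,
\]
and a non-empty open set $\mathcal U\subset M^\circ$, with the following property.
Let $y^0_{p-2}$ be any nonzero function in $C_c^\infty(\mathcal U)$, and let all
other initial data vanish. Then the solution of \eqref{sys} satisfies $Y(T)\ne0$
for every $T>0$ and all controls, even if $\omega_j=M$ for all $j>p$.
\end{theorem}

\begin{theorem}\label{pos}
Let $N>p=2$ and assume (A1), (A2). The shortcuts are arbitrary smooth real
functions. Then there is $T^*>0$ such that, for $T>T^*$, all data with
\[
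(y_1^0,y_1^1),\ (y_2^0,y_2^1)\in\cH_3,\qquad (y_j^0,y_j^1)\in\cH_2\quad(j\ge3)
\]
can be steered to $Y(T)=0$ by controls $v_j\in L^2((0,T)\times\omega_j)$.
\end{theorem}

Theorem \ref{pos} has a consequence for the diffusive systems
\begin{equation}\label{par}
e^{i\theta}y'+\bA^*y=Bv,\qquad y(0)=y^0 .
\end{equation}

\begin{theorem}\label{heat}
Let $N>p=2$ and $|\theta|<\pi/2$, and assume (A1), (A2). For every $T>0$ and every
$y^0\in L^2(M)^N$, there are $L^2$ controls for which the solution of \eqref{par}
vanishes at time $T$.
\end{theorem}

\noindent{\bf Remarks.}
(a) On $\R^d/\mathbb Z^d$ with $d\ge2$, hypothesis (A1) guarantees the
controllability of smooth data with $N-2$ controls, and with no smaller number.
The same threshold occurs in a stadium when the couplings are positive and the
controls act everywhere.

(b) The systems of Theorem \ref{neg} satisfy the Kalman condition at each point.
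They also pass the Fattorini--Hautus test, since their Schr\"odinger versions are
exactly controllable by Theorem \ref{one} below. The proof of Theorem \ref{neg}
only uses that $y_j\in L^2((0,T)\times M)$ for $j>p$, so adding $L^2$ Dirichlet
controls on these components does not help.

(c) On a closed manifold the regions in (A1) may be pairwise disjoint. For
instance, on $\R^2/\mathbb Z^2$ the set $\{x_2+\sin2\pi x_1\in I\bmod 1\}$ meets
every geodesic, and hence satisfies the GCC, for every non-empty open arc $I$.

(d) The space $\cH_3$ in Theorem \ref{pos} cannot be enlarged in general. If $N=3$
and $c_{31}=c_{32}$, then $P(y_1-y_2)=-c_{21}y_2$. Solving backwards from rest
gives $Y_3\in\cH_1$, $Y_2\in\cH_2$ and $Y_1-Y_2\in\cH_3$.

(e) We do not know whether (A2) can be dropped, whether counterexamples exist on
every manifold of dimension $d\ge2$, or whether Theorem \ref{heat} extends to
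$p\ge3$ when $d\ge2$.

\section{Three uncontrolled equations: proof of Theorem \ref{neg}}

We choose the shortcuts so that a first order operator intertwines the system with
the scalar wave operator in a piece of the cylinder, as in a Darboux
transformation. This produces a free wave there. Rays that are almost tangent to
the sections $\Sigma$ stay in that piece for as long as one wishes.

\medskip\noindent{\it Step 1: the couplings.}
Denote by $(s,z)$ the points of $(-\ell,\ell)\times\Sigma$. Fix
$\zeta\in C_c^\infty(-2,2)$ with $0\le\zeta\le1$ and $\zeta=1$ on $[-1,1]$. For
$0<\eps<\ell/2$ put
\[
q=s^2\zeta(s/\eps),\qquad \alpha=\eps^2+\frac q2,\qquad\beta=\eps^2-\frac q6,
\]
where $q$ is extended by zero to $M$. Since $0\le q\le4\eps^2$, both $\alpha$ and
$\beta$ are positive, and they are $O(\eps)$ in $C^1(M)$. Take all chain couplings
equal to $1$, take $c_{p,p-2}=\alpha$, and set
\[
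(c_{i,p-2},c_{i,p-1},c_{i,p})=
\begin{cases}(2\eps^2\beta,\beta,1),&i=p+1,\\
\eps\,(2\eps^2\beta,\beta,1),&i\ge p+2.\end{cases}
\]
Let all remaining shortcuts equal $\eps$. For small $\eps$ these couplings are as
required. The functions $(w_1,w_2,w_3)=(y_{p-2},y_{p-1},y_p)$ have finite energy.
With $w_4=y_{p+1}+\eps\sum_{i\ge p+2}y_i$, they satisfy
\begin{equation}\label{four}
Pw_1+w_2+\alpha w_3+2\eps^2\beta w_4=0,\qquad Pw_2+w_3+\beta w_4=0,\qquad
Pw_3+w_4=0 .
\end{equation}

\medskip\noindent{\it Step 2: the free wave.}
For $|s|<\eps$ we have $q=s^2$. From \eqref{four} and
$[P,g(s)]=-2g'\partial_s-g''$ we obtain there
\begin{align*}
P\big(-12\,\partial_s(w_1-2\eps^2w_2)\big)
&=12\,\partial_sw_2+(6s^2-12\eps^2)\,\partial_sw_3+12s\,w_3,\\
P(6s\,w_2)&=-12\,\partial_sw_2-6s\,w_3+(s^3-6\eps^2s)\,w_4,\\
P\big((s^3-6\eps^2s)w_3\big)
&=-(6s^2-12\eps^2)\,\partial_sw_3-6s\,w_3-(s^3-6\eps^2s)\,w_4 .
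\end{align*}
The right-hand sides add up to zero. Whatever the controls, the function
\begin{equation}\label{hidden}
h=-12\,\partial_s(w_1-2\eps^2w_2)+6s\,w_2+(s^3-6\eps^2s)\,w_3
\end{equation}
thus solves $Ph=0$ for $|s|<\eps$.

Let $\psi$ run over a real orthonormal basis of Dirichlet eigenfunctions of
$-\Delta_\Sigma+\mu$, with eigenvalues $k^2=k_\psi^2$, $k\ge0$. Put
$h_\psi(t,s)=\int_\Sigma h\psi\,dz$. Since $\alpha$ and $\beta$ depend only on
$s$, we may project \eqref{four} on $\psi$ and repeat the computation. This gives
\[
(\partial_t^2-\partial_s^2+k^2)h_\psi=0\qquad\text{in }(0,T)\times(-\eps,\eps).
\]
Moreover $h_\psi\in C([0,T];L^2)\cap C^1([0,T];H^{-1})$, and its norm in the first
space is bounded independently of $\psi$.

\medskip\noindent{\it Step 3: exponential decay of the modes.}
Let $\Sigma_0\Subset\Sigma^\circ$ be a small ball which is not dense in $\Sigma$,
and let $\mathcal U=(-\eps,\eps)\times\Sigma_0$. Take data as in the theorem, with
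$y_{p-2}^0=f$, and suppose that $Y(T)=0$. Then $h_\psi$ has zero Cauchy data at
time $T$, and $h(0)=-12\,\partial_sf$ is supported in $\{|s|\le r\}$ for some
$r<\eps$.

Put $r_0=(\eps-r)/3$ and take $\chi\in C_c^\infty(-\eps,\eps)$ equal to $1$ for
$|s|\le r+2r_0$. On $(0,T)\times\R$ we have
\[
(\partial_t^2-\partial_s^2+k^2)(\chi h_\psi)=\chi''h_\psi-2\partial_s(\chi'h_\psi).
\]
Let $k\ge1$. We solve this equation backwards from $T$ and apply a Gaussian
multiplier, a device familiar from unique continuation \cite{tataru}. The function
$g_\psi=e^{\partial_s^2/k}h_\psi(0)$ is given by
\begin{equation}\label{duh}
g_\psi=\int_0^T\Big(E(t)*\big(\chi''h_\psi(t)\big)
-2\,\partial_sE(t)*\big(\chi'h_\psi(t)\big)\Big)dt,
\end{equation}
where
\[
E(t,s)=\frac1{2\pi}\int_\R e^{is\xi-\xi^2/k}\,
\frac{\sin\big(t\sqrt{k^2+\xi^2}\big)}{\sqrt{k^2+\xi^2}}\,d\xi .
\]
The integrand is entire in $\xi$. We move the contour to $\R\pm i\eta k$, where
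$\pm$ is the sign of $s$ and $0<\eta\le1/2$. For real $\xi$, let
$\lambda^2=k^2+(\xi\pm i\eta k)^2$ with $\Re\lambda>0$. Then
$\Re\lambda\ge(\Re\lambda^2)^{1/2}\ge k/2$, so that
$|\Im\lambda|=\eta k|\xi|/\Re\lambda\le2\eta|\xi|$. For $0\le t\le T$ it follows
that
\[
|\sin t\lambda|\le e^{2T\eta|\xi|}\le e^{\xi^2/(2k)+2T^2\eta^2k},
\]
and therefore
\[
|E(t,s)|+|\partial_sE(t,s)|\le Ck^{1/2}\exp\big(-\eta k|s|+(1+2T^2)\eta^2k\big).
\]
Fix $\eta<r_0/(1+2T^2)$. For $|s|\ge r_0$ the last bound is $O(e^{-\delta k})$
with some $\delta>0$. By \eqref{duh}, $|g_\psi(s)|\le Ce^{-\delta k}$ for
$|s|\le r+r_0$.

On the other hand, $g_\psi$ is the convolution of $h_\psi(0)$, which is supported
in $[-r,r]$, with $(k/4\pi)^{1/2}e^{-ks^2/4}$. So its $L^1$ norm on
$\{|s|\ge r+r_0\}$ is exponentially small too. After decreasing $\delta$ we have
$\|g_\psi\|_{L^1(\R)}\le Ce^{-\delta k}$. Taking Fourier transforms in $s$,
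\begin{equation}\label{decay}
|\widehat{h_\psi}(0,\xi)|\le Ce^{\xi^2}e^{-\delta k}\qquad(\xi\in\R,\ k\ge1).
\end{equation}

\medskip\noindent{\it Step 4: conclusion.}
Fix $\xi$ and add a variable, as in \cite{jl}. By \eqref{decay} and Weyl's law,
the series
\[
G(\sigma,z)=\sum_\psi\widehat{h_\psi}(0,\xi)\,
\frac{\sinh(k_\psi\sigma)}{k_\psi}\,\psi(z),
\]
in which the quotient means $\sigma$ if $k_\psi=0$, defines a smooth solution of
$(\partial_\sigma^2+\Delta_\Sigma-\mu)G=0$ in
$(-\delta,\delta)\times\Sigma^\circ$. Its Cauchy data at $\sigma=0$ are $0$ and
$-12i\xi\widehat f(\xi,z)$. They vanish for $z\notin\overline{\Sigma_0}$, so $G=0$
by unique continuation for second order elliptic equations
\cite[Section 17.2]{horm}. Hence $\xi\widehat f(\xi,\cdot)=0$ for all $\xi$, and
$f=0$. This contradiction proves the theorem. \qed

\section{Two uncontrolled equations: proofs of Theorems \ref{pos} and \ref{heat}}

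Write $\omega=\omega_3$. The first three components of a smooth adjoint solution
satisfy
\begin{equation}\label{adj}
Pu_1=0,\qquad Pu_2+c_{21}u_1=0,\qquad Pu_3+c_{31}u_1+c_{32}u_2=0 .
\end{equation}
The quantity $m=|U_1(t)|_0$ does not depend on $t$. The method of
\cite{two,insens} expresses $\int\langle c_{21}u_1,u_1\rangle\,dt$ through the
Wronskian of $u_2$ and $u_1$, and needs $u_2$ to have one more derivative than
$u_1$. The shortcut $c_{31}$ rules this out. We show instead that $u_2$ is
microlocally a \emph{real} multiple of $u_1$, up to a smoother term, and that such
a multiple does not contribute to the Wronskian at leading order.

Below, constants do not depend on the solution, and $(\cdot,\cdot)$ is the scalar
product of $L^2(\R\times M)$. The first lemma is the two-equation result of
\cite{note,insens} with a source term. We include its short proof.

\begin{lemma}\label{l1}
There is $S\ge3T_0+5$ such that, with $J=(-S,S)$,
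\[
\sup_{J}\big(|U_2|_0+|U_3|_1\big)\le C\big(m+\|u_3'\|_{L^2(J\times\omega)}\big).
\]
\end{lemma}

\begin{proof}
Apply \eqref{gc} to time derivatives of free waves and use Duhamel's formula. On
each interval $I$ of length $T_0$, every finite energy $w$ satisfies
\begin{equation}\label{source}
\sup_I|W|_1\le C\big(\|w'\|_{L^2(I\times\omega)}+\|Pw\|_{L^2(I\times M)}\big).
\end{equation}
Let $Pw_2=0$ and $Pw_3+c_{32}w_2=0$, with the same data as $(u_2,u_3)$ at $t=0$.
By \eqref{source},
$\sup_J|W_3|_1\le C_0(\|w_3'\|_{L^2(J\times\omega)}+|W_2|_0)$, with $C_0$
independent of $S$. Next,
\[
\kappa\Big\lfloor\frac{2S}{T_0}\Big\rfloor|W_2|_0^2
\le\int_J\langle c_{32}w_2,w_2\rangle\,dt
=\Big[\langle w_3,w_2'\rangle-\langle w_3',w_2\rangle\Big]_{-S}^S
\le2\,|W_2|_0\sup_J|W_3|_1 .
\]
For $S$ large and fixed, we deduce
$|W_2|_0+\sup_J|W_3|_1\le C\|w_3'\|_{L^2(J\times\omega)}$. Finally, the energy
inequality gives $\sup_J(|U_2-W_2|_1+|U_3-W_3|_1)\le Cm$.
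\end{proof}

Set $X=J\times M^\circ$ and $\cN=m+\|u_3\|_{H^2(J;L^2(\omega))}$. By
Lemma~\ref{l1},
\begin{equation}\label{apriori}
\|u_1\|_{L^2(X)}+\|u_2\|_{L^2(X)}+\|u_3\|_{H^1(X)}\le C\cN .
\end{equation}
Let $\Psi^k$ be the set of classical pseudodifferential operators of order $k$
whose kernels are compactly supported in $X\times X$. We only use their Sobolev
continuity and the calculus of principal symbols \cite[Section 18.1]{horm}.

\begin{lemma}\label{l2}
Let $\rho=(t_0,x_0,\tau_0,\xi_0)\in T^*X\setminus0$ with $|t_0|<1$. There are
$Q_1,Q_2\in\Psi^0$ with real principal symbols, that of $Q_2$ being nonzero at
$\rho$, such that
\[
\|Q_2u_2+Q_1u_1\|_{H^1(X)}\le C\cN .
\]
\end{lemma}

\begin{proof}
If $\tau_0^2\ne|\xi_0|^2$, take $Q_1=0$ and $Q_2=EP$, where $E\in\Psi^{-2}$ has a
real principal symbol which is nonzero at $\rho$. Then $Q_2u_2=-E(c_{21}u_1)$, and
the bound follows.

Now let $\tau_0^2=|\xi_0|^2$. On $\{\tau\ne0\}$, let $V$ be the Hamiltonian field
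of $|\xi|^2-\tau^2$ divided by $-2\tau$. It commutes with dilations and satisfies
$Vt=1$ and $V\tau=0$. If $Q$ has principal symbol $q$, then $[P,Q]$ has principal
symbol $2i\tau Vq$. The integral curve of $V$ through $\rho$ projects on a unit
speed geodesic $x(t)$.

We claim that there are times $t_0-3T_0-3\le t_1<t_2<t_3<t_0$ such that
\[
x([t_1,t_0])\subset M^\circ,\qquad x(t_1)\in\omega,\qquad c_{32}(x(t_2))>0,\qquad
x(t_3)\in\omega .
\]
This is the pattern found in \cite{dll}. If the geodesic stays in $M^\circ$ on
$[t_0-3T_0-3,t_0]$, apply (A1) to three disjoint subsegments. Otherwise, just
after its last contact with $\partial M$ before $t_0$, it lies in
$\omega\cap\{c_{32}>0\}$ by (A2), and we take the three times there.

Choose $\delta>0$ small, with $t_3+\delta<t_0-\delta$. Let
$\eta\in C_c^\infty(t_1-\delta,t_3+\delta)$ be nonnegative and equal to $1$ on
$[t_1,t_3]$. For $t_1-\delta\le t\le t_0+2\delta$, let $e$ be a real solution of
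$Ve=0$, homogeneous of degree $0$, with $e(\rho)=1$ and supported in a thin conic
tube around the curve. If $\delta$ is small and the tube is thin, then the tube
lies over a compact subset of $X$, and $\eta'e$ is supported over $J\times\omega$.
For $j=1,2$ solve
\[
Vq_j=c_{3j}\,\eta\,e,\qquad q_j=0\ \text{ for } t\le t_1-\delta .
\]
These symbols are real and of degree $0$, and
$q_2(\rho)=\int\eta(t)\,c_{32}(x(t))\,dt>0$. Cut them off in time between
$t_0+\delta$ and $t_0+2\delta$, and let $G_1,G_2\in\Psi^0$ have the resulting
principal symbols. Let $G_3\in\Psi^1$ have principal symbol $2i\tau\eta e$. By
\eqref{adj}, the function $w=G_1u_1+G_2u_2+G_3u_3\in C_c^\infty(X)$ satisfies
\[
Pw=[P,G_3]u_3+\sum_{j=1}^2\big([P,G_j]-G_3c_{3j}\big)u_j-G_2(c_{21}u_1).
\]
The first order operators in the sum have vanishing principal symbols for
$t<t_0+\delta$. The principal symbol of $[P,G_3]$ is $-4\tau^2\eta'e$. Hence
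$[P,G_3]=R\,\partial_t^2$ modulo $\Psi^1$, where $R\in\Psi^0$ has its kernel
supported in $(J\times\omega)^2$. By \eqref{apriori}, the $L^2$ norm of $Pw$ on
$\{t<t_0+\delta/2\}$ is at most $C\cN$. The energy inequality gives the same bound
for the $H^1$ norm of $w$ on this set.

Take a real $\vartheta\in C_c^\infty(t_0-\delta/2,t_0+\delta/2)$ with
$\vartheta(t_0)=1$. Since $\vartheta\eta=0$, we have $\vartheta G_3\in\Psi^0$, and
so $\|\vartheta G_3u_3\|_{H^1}\le C\cN$. The operators $Q_j=\vartheta G_j$,
$j=1,2$, have the required properties.
\end{proof}

Fix a smooth nondecreasing function $\chi(t)$ going from $0$ to $1$, with $\chi'$
supported in $(-1,1)$. The operator $K=[P,\chi]=2\chi'\partial_t+\chi''$ is
formally skew-adjoint. The next lemma gains the missing derivative.

\begin{lemma}\label{l3}
We have $|\Re(Ku_2,u_1)|\le C\cN^2$.
\end{lemma}

\begin{proof}
By (A2), there is a real $\zeta\in C^\infty(M)$, supported in
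$\omega\cap\{c_{32}>0\}$ and equal to $1$ near $\partial M$. We take $\zeta=0$ if
$M$ is closed. We estimate the contributions of $\zeta K$ and $(1-\zeta)K$
separately.

\smallskip\noindent{\it Near the boundary.}
With $\zeta_1=\zeta/c_{32}$, we have $\zeta u_2=-\zeta_1Pu_3-\zeta_1c_{31}u_1$.
The operator $K\zeta_1c_{31}$ is skew-adjoint because $c_{31}$ is real. Both $u_3$
and $\zeta_1Ku_1$ vanish on $\partial M$, so Green's formula gives
\[
\Re(\zeta Ku_2,u_1)=\Re(Pu_3,\zeta_1Ku_1)=\Re\big(u_3,[P,\zeta_1K]u_1\big).
\]
Write $u_1=\varphi'$ with $\varphi=-A^{-1}u_1'$, so that
$\|\varphi\|_{H^1(X)}\le Cm$. Then
\[
[P,\zeta_1K]u_1=[P,2\zeta_1\chi']\,\partial_t^2\varphi
+[P,\zeta_1\chi'']\,\partial_t\varphi=\sum_{l=0}^2\partial_t^lL_l\varphi,
\]
where the $L_l$ are differential operators of order at most one with coefficients
supported in $(-1,1)\times\omega$. Moving $\partial_t^l$ onto $u_3$, we obtain
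$|\Re(\zeta Ku_2,u_1)|\le C\cN m$.

\smallskip\noindent{\it In the interior.}
The coefficients of $\widetilde K=(1-\zeta)K$ are supported in a compact subset of
$X$, and its principal symbol $\tilde k$ is purely imaginary. By Lemma \ref{l2}
and compactness, there are finitely many pairs $(Q_1^\nu,Q_2^\nu)$ whose principal
symbols satisfy $D:=\sum_\nu(q_2^\nu)^2>0$ over that compact set. Let
$R^\nu\in\Psi^1$ have principal symbol $\tilde k\,q_2^\nu/D$. Then
$R^0=\widetilde K-\sum_\nu R^\nu Q_2^\nu$ belongs to $\Psi^0$, and
\[
(\widetilde Ku_2,u_1)=\sum_\nu\big(R^\nu(Q_2^\nu u_2+Q_1^\nu u_1),u_1\big)
+(R^0u_2,u_1)-\sum_\nu(R^\nu Q_1^\nu u_1,u_1).
\]
The first two terms are $O(\cN^2)$ by Lemma \ref{l2} and \eqref{apriori}. Each
$R^\nu Q_1^\nu\in\Psi^1$ has a purely imaginary principal symbol, so its symmetric
part is in $\Psi^0$. The real part of the last term is thus $O(m^2)$.
\end{proof}

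\begin{proof}[Proof of Theorem \ref{pos}]
{\it Step 1: observability.}
For $T>2S+2$ let $\chi_T(t)=\chi(t-S)-\chi(t-T+S)$. This function is nonnegative,
compactly supported, and equal to $1$ on $[S+1,T-S-1]$. Since
$(P(\chi_Tu_2),u_1)=0$,
\[
(\chi_Tc_{21}u_1,u_1)=-(\chi_TPu_2,u_1)=([P,\chi_T]u_2,u_1).
\]
Take real parts. Use \eqref{gc} on the left, and Lemma \ref{l3} for the translates
$u(\cdot+S)$ and $u(\cdot+T-S)$ on the right. We get
\[
\kappa\Big\lfloor\frac{T-2S-2}{T_0}\Big\rfloor m^2
\le C\big(m^2+\|u_3\|^2_{H^2(0,T;L^2(\omega))}\big),
\]
with $C$ independent of $T$. Fix $T=T^*$ so large that $Cm^2$ is absorbed on the
left. Lemma \ref{l1}, applied to $u(\cdot+S)$, then bounds $|U_2(0)|_0$ and
$|U_3(0)|_1$. Inequality \eqref{source} bounds $|U_j(0)|_1$ for $j=4,\dots,N$ in
turn. The adjoint system is well posed in $\cX=\cH_0^2\times\cH_1^{N-2}$, and we
have shown that its smooth solutions satisfy
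\begin{equation}\label{obs1}
\|U(0)\|_\cX\le C\sum_{j\ge3}\|u_j\|_{H^2(0,T^*;L^2(\omega_j))} .
\end{equation}

\smallskip\noindent{\it Step 2: removal of the lower order terms.}
We claim that for $T>T^*$
\begin{equation}\label{obs2}
\|U(0)\|_\cX\le C\sum_{j\ge3}\|u_j''\|_{L^2((0,T)\times\omega_j)} .
\end{equation}
Otherwise there are smooth solutions $u^\nu$ with $\|U^\nu(0)\|_\cX=1$ for which
the sum on the right tends to $0$. For $j\ge3$, the $u_j^\nu$ are bounded in
$H^1((0,T)\times M)$. Along a subsequence they converge in $L^2$, hence in
$H^2(0,T;L^2(\omega_j))$. By \eqref{obs1}, $U^\nu(0)$ converges in $\cX$. The
limit solution $u$ is nonzero, and $u_j''=0$ on $(0,T)\times\omega_j$ for $j\ge3$.

Let $\varrho$ be a mollifier in time with small support. The smooth solution
$(\varrho*u)''$ is not observed on an interval of length $T^*$, so it vanishes by
\eqref{obs1}. It equals $-\bA(\varrho*u)$, and therefore $\varrho*u=0$. Hence
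$u=0$, a contradiction.

\smallskip\noindent{\it Step 3: duality.}
Given a smooth adjoint solution $u$, put $w=\bA^{-1}u$, so that $w''=-u$. Then
\[
\langle y^0,u'(0)\rangle-\langle y^1,u(0)\rangle
=\langle\bA^*y^0,w'(0)\rangle-\langle\bA^*y^1,w(0)\rangle .
\]
Multiplication by a smooth function preserves $H_1$ and $H_2$. For the data of the
theorem we thus have $\bA^*y^0\in H_1^2\times H_0^{N-2}$ and
$\bA^*y^1\in H_0^2\times H_{-1}^{N-2}$, where exponents denote Cartesian powers.
The right-hand side is then bounded by $C\|W(0)\|_\cX$, and \eqref{obs2} for $w$
gives \eqref{dual}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{heat}]
We use control transmutation \cite{miller}. The semigroup of \eqref{par} is
analytic. After waiting for a short time we may assume
$y^0\in D((\bA^*)^2)\subset H_4^N$. Theorem \ref{pos} gives a wave trajectory
$w(s)$, with control $v(s)$, going from $(y^0,0)$ to rest at some time $L$. Extend
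$w$ and $v$ by zero for $s>L$, and then evenly, so that $w''+\bA^*w=Bv$ on $\R$.

Let $\eta$ be a Gevrey function of order less than $2$, equal to $1$ near $0$ and
to $0$ near $T$. Following \cite{jones}, set
\[
k(t,s)=\sum_{j\ge0}\frac{s^{2j}}{(2j)!}\,(e^{i\theta}\partial_t)^j
\Big(\eta(t)\,(4\pi e^{-i\theta}t)^{-1/2}\Big).
\]
This is a smooth solution of $e^{i\theta}k_t=k_{ss}$ on $(0,T]\times\R$. It is the
Gaussian fundamental solution for small $t$, and it vanishes near $t=T$. Hence
$y(t)=\int k(t,s)w(s)\,ds$ solves \eqref{par} with the control
$\int k(t,s)v(s)\,ds$, and $y(T)=0$. This control is in $L^2$ because
$\|k(t,\cdot)\|_{L^2(-L,L)}=O(t^{-1/4})$.
\end{proof}

\section{Further results for $N$ equations and a single control}

The obstruction of Theorem \ref{neg} disappears for Schr\"odinger equations in
large time. It also disappears for waves in dimension one.

\begin{theorem}\label{one}
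Let $N\ge2$ and $p=N-1$, and assume (A1). The shortcuts are arbitrary smooth real
functions.
\begin{itemize}
\item[(i)] For $\theta=\pm\pi/2$ and $T$ large enough, system \eqref{par} is
exactly controllable in $L^2(M)^N$.
\item[(ii)] If $M=[0,\pi]$ and $\mu=0$, all data in $C_c^\infty(0,\pi)^{2N}$ for
\eqref{sys} can be brought to rest at time $2N\pi$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) By duality and time reversal, it suffices to find $T_N$ such that
$u(t)=e^{it\bA}u^0$ satisfies
\begin{equation}\label{schr}
\|u^0\|\le C\|u_N\|_{L^2((0,T_N)\times\omega_N)} .
\end{equation}
Inequality \eqref{gc} implies
$\int_0^{T_1}\langle ge^{itA}w,e^{itA}w\rangle\,dt\ge\kappa_1\|w\|^2$ for some
$T_1,\kappa_1>0$; see \cite[Section 6.7]{tw}. This gives \eqref{schr} for one
equation. Suppose that it holds for $N-1$ equations, and regard $u_1$ as a source
in the system for $(u_2,\dots,u_N)$. Duhamel's formula on intervals of length
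$T_{N-1}$ gives, for $T\ge T_{N-1}$,
\[
\sup_{[0,T]}\|(u_2,\dots,u_N)\|
\le C\big(\|u_N\|_{L^2((0,T)\times\omega_N)}+\|u_1^0\|\big),
\]
with $C$ independent of $T$. Since
$\frac d{dt}\langle u_2,u_1\rangle=i\langle c_{21}u_1,u_1\rangle$, we also have
$\kappa_1\lfloor T/T_1\rfloor\|u_1^0\|\le2\sup_{[0,T]}\|u_2\|$. For $T$ large,
these two inequalities give \eqref{schr}.

(ii) We combine \eqref{schr} with the moment method. Write $\bA=A+\mathcal C$.
Since $\mathcal C$ is strictly triangular,
\[
(\bA-z)^{-1}=\sum_{j<N}\big(-(A-z)^{-1}\mathcal C\big)^j(A-z)^{-1}.
\]
Integrate on the circles $|z-n^2|=1$, $n\ge1$. The spectral projections $\Pi_n$
and the operators $Z_n=(\bA-n^2)\Pi_n$ are uniformly bounded, and $Z_n^N=0$. The
integral of the terms $j\ge1$ over $|z|=(n+\frac12)^2$ is $O(1/n)$, so
$\sum\Pi_n=I$ strongly. Let $\Lambda_n=(n^2+Z_n)^{1/2}$ on the range of $\Pi_n$,
defined by the finite binomial series. A smooth adjoint solution is then a rapidly
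convergent sum
\[
u(N\pi+t)=\sum_{n,\pm}e^{\pm it\Lambda_n}a_n^\pm,
\qquad a_n^\pm\in\operatorname{Ran}\Pi_n .
\]

Fix $n$ and $0\le j<N$. There is a polynomial $r$ of degree less than $N$, with
coefficients $O(n^j)$, such that
\[
F(z)=\Big(\frac{\sin\pi(z-n)}{z-n}\Big)^Nr(z-n)=(z^2-n^2)^j+O\big((z-n)^N\big)
\quad\text{as } z\to n .
\]
The function $F$ vanishes to order $N$ at all other integers. By the Paley--Wiener
theorem, $F(z)=\int_{-N\pi}^{N\pi}\varrho(t)e^{itz}dt$ with
$\|\varrho\|_{L^2}\le Cn^j$. Therefore
$\int\varrho(t)u(N\pi+t)\,dt=Z_n^ja_n^+$. With
$\mathcal O=\|u_N\|_{L^2((0,2N\pi)\times\omega_N)}$, the last component of
$Z_n^ja_n^+$ is thus bounded by $Cn^{N-1}\mathcal O$ in $L^2(\omega_N)$.

Now apply \eqref{schr} to
$e^{it\bA}a_n^+=e^{itn^2}\sum_{j<N}(it)^jZ_n^ja_n^+/j!$. It gives
$\|a_n^+\|\le Cn^{N-1}\mathcal O$, and the same bound holds for $a_n^-$ by time
reversal. The left-hand side of \eqref{dual} is therefore at most
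\[
C\,\mathcal O\sum_nn^N\big(\|\Pi_n^*y^0\|+\|\Pi_n^*y^1\|\big).
\]
The series converges because $y^0$ and $y^1$ belong to the domain of every power
of $\bA^*$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{two} F. Alabau-Boussouira, A two-level energy method for indirect
boundary observability and controllability of weakly coupled hyperbolic systems,
SIAM J. Control Optim. 42 (2003).

\bibitem{note} F. Alabau-Boussouira, Controllability of cascade coupled systems of
multi-dimensional evolution PDE's by a reduced number of controls, C. R. Math.
Acad. Sci. Paris 350 (2012); arXiv:1109.6645.

\bibitem{multi} F. Alabau-Boussouira, A hierarchic multi-level energy method for
the control of bi-diagonal and mixed $n$-coupled cascade systems of PDE's by a
reduced number of controls, Adv. Differential Equations 18 (2013);
arXiv:1401.7066.

\bibitem{insens} F. Alabau-Boussouira, Insensitizing exact controls for the scalar
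wave equation and exact controllability of $2$-coupled cascade systems of PDE's by
a single control, Math. Control Signals Systems 26 (2014); arXiv:1401.7323.

\bibitem{blr} C. Bardos, G. Lebeau, J. Rauch, Sharp sufficient conditions for the
observation, control, and stabilization of waves from the boundary, SIAM J.
Control Optim. 30 (1992).

\bibitem{bcgt} A. Benabdallah, M. Cristofol, P. Gaitan, L. de Teresa,
Controllability to trajectories for some parabolic systems of three and two
equations by one control force, Math. Control Relat. Fields 4 (2014).

\bibitem{clw} Y. Cui, C. Laurent, Z. Wang, On the observability inequality of
coupled wave equations: the case without boundary, ESAIM Control Optim. Calc. Var.
26 (2020); arXiv:1810.00512.

\bibitem{dll} B. Dehman, J. Le Rousseau, M. L\'eautaud, Controllability of two
coupled wave equations on a compact manifold, Arch. Ration. Mech. Anal. 211
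(2014).

\bibitem{dl} M. Duprez, P. Lissy, Positive and negative results on the internal
controllability of parabolic equations coupled by zero- and first-order terms,
J. Evol. Equ. 18 (2018).

\bibitem{horm} L. H\"ormander, The Analysis of Linear Partial Differential
Operators III, Springer, 1985.

\bibitem{jl} D. Jerison, G. Lebeau, Nodal sets of sums of eigenfunctions, in:
Harmonic Analysis and Partial Differential Equations, Univ. Chicago Press, 1999.

\bibitem{jones} B. F. Jones, A fundamental solution for the heat equation which is
supported in a strip, J. Math. Anal. Appl. 60 (1977).

\bibitem{lpt} H. Lhachemi, C. Prieur, E. Tr\'elat, Null-controllable data for
cascade heat equations: almost sharp spectral spaces and modal critical times,
arXiv:2610.14134.

\bibitem{ll} T. Liard, P. Lissy, A Kalman rank condition for the indirect
controllability of coupled systems of linear operator groups, Math. Control
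Signals Systems 29 (2017).

\bibitem{mauffrey} K. Mauffrey, On the null controllability of a $3\times3$
parabolic system with non-constant coefficients by one or two control forces,
J. Math. Pures Appl. 99 (2013).

\bibitem{miller} L. Miller, The control transmutation method and the cost of fast
controls, SIAM J. Control Optim. 45 (2006).

\bibitem{tataru} D. Tataru, Unique continuation for solutions to PDE's; between
H\"ormander's theorem and Holmgren's theorem, Comm. Partial Differential Equations
20 (1995).

\bibitem{tw} M. Tucsnak, G. Weiss, Observation and Control for Operator
Semigroups, Birkh\"auser, 2009.

\end{thebibliography}
\end{document}
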